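\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ru}{\overline{\mathcal{R}}}
\newcommand{\Rl}{\underline{\mathcal{R}}}
\newcommand{\Dc}{\mathsf{D}^c_{\mathrm{th}}}
\newcommand{\Dth}[1]{\mathsf{D}_{\mathrm{th},#1}}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{A Short Proof of the Explicit Lower Bound for Distributed Coding of Symmetrically Correlated Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $L\geq 2$ encoders sees one component of a Gaussian vector in independent Gaussian noise, and a decoder estimates the vector under a mean squared error constraint. Signal and noise have permutation-invariant covariance matrices whose sum is positive definite. Zhou \emph{et al.} evaluated a lower bound on the sum rate of this system in closed form by analyzing the Karush-Kuhn-Tucker conditions of a convex program. We give a short proof of their theorem, at every nontrivial distortion and for both signs of the correlation, that uses no multipliers. A monotonicity argument places an optimal point on a line segment starting at the Berger-Tung point, and the sign of one affine function locates it. The argument also shows exactly when the lower bound is strictly below the Berger-Tung bound. For nonnegative correlations, it gives the large-$L$ behavior of the gap without an expansion of either bound.
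\end{abstract}

\begin{IEEEkeywords}
Berger-Tung bound, Gaussian CEO problem, multiterminal source coding, sum rate.
\end{IEEEkeywords}

\section{Introduction}

Sensors that report correlated measurements to a fusion center can save rate even when they cannot communicate with each other. Slepian and Wolf \cite{SW} determined the saving for lossless reconstruction. For Gaussian sources under squared error, the answer is known for the CEO problem \cite{VB,Oohama98,PTR} and for two encoders that observe their sources directly \cite{WTV}. For more encoders, conditions are known under which the Berger-Tung scheme has the smallest sum rate \cite{WTV,WCW,Oohama09}.

This paper concerns a system with $L$ encoders in which the target signals are equicorrelated, and so are the observation noises. Wang, Xie, Zhang, and Chen \cite{WXZC} bounded its rate-distortion function from below by the value of a three-variable convex program, and gave a sufficient condition for this value to equal the Berger-Tung rate. Zhou \emph{et al.} \cite[Thm 3]{Zhou} then evaluated the program for all parameters. Their proof sets up a Karush-Kuhn-Tucker system with three multipliers, solves it in three regimes, and describes the outcome through implicitly parametrized sets of distortions. The case of negatively correlated observations is handled by analogy, and the calculation that turns those sets into intervals is omitted.

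Our contribution is an elementary and complete proof of that theorem. After the eigenvalues are sorted and the variables rescaled, both signs of the correlation give the same problem: maximize a product over a planar region that lies below an increasing curve and below a line. The curve and the line meet at the Berger-Tung point. No point to its left is better, and to its right the curve imposes no constraint. It therefore suffices to move along the line, where the derivative of the product has the sign of an affine function. The zero of this function and its values at two points give the remaining formulas and all the thresholds. We also obtain a formula for the gap between the bounds, from which the asymptotic gap in \cite[Cor 1]{Zhou} follows in a few lines.

The closest antecedent of the method is due to Oohama \cite[Thms 5 and 6]{Oohama09}. For cyclic shift invariant sources in i.i.d.\ noise, he writes a different lower bound as a minimum over a half-line whose endpoint gives the Berger-Tung rate, and he derives a sufficient matching condition from monotonicity. The parameter $\mu$ used below, the quadratic condition on it, and the division into four cases come from \cite[Thm 1 and Remark 3]{WXZC}. The closed forms are those of \cite{Zhou}.

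Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} contains the whole proof of the main theorem. Sections~\ref{sec:gap} and~\ref{sec:asym} treat the gap, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
Logarithms are natural, and $Y_\ell^n$ denotes a block of $n$ samples of $Y_\ell$. Symbols shared with \cite{Zhou} keep their meaning, apart from the merging of two families of formulas explained in Remark~\ref{rem:same}. Numbered items of \cite{WXZC} and \cite{Zhou}, and our comments on their proofs, refer to the arXiv versions.

\section{System Model}\label{sec:model}

Let $L\geq2$, let $\mathbf X$ and $\mathbf Z$ be independent zero-mean Gaussian vectors in $\mathbb R^L$, and let $\mathbf Y=\mathbf X+\mathbf Z$. For $*\in\{X,Y,Z\}$, the covariance matrix $\Sigma_*$ has all diagonal entries equal to $\sigma_*^2$ and all other entries equal to $\rho_*\sigma_*^2$. Throughout, $\sigma_X^2>0$ and $\Sigma_Y$ is positive definite. The vectors are drawn independently $n$ times. Encoder $\ell$ maps $Y_\ell^n$ to a message $M_\ell$ in a finite set $\mathcal M_\ell$, and the decoder maps $(M_1,\ldots,M_L)$ to estimates $\hat X_1^n,\ldots,\hat X_L^n$.

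\begin{definition}\label{def:rd}
The rate-distortion function $\mathcal R(D)$ is the infimum of those $R$ for which, given any $\epsilon>0$, some code satisfies
\begin{equation}\label{eq:code}
\frac1n\sum_{\ell=1}^L\log|\mathcal M_\ell|\leq R+\epsilon,\qquad
\frac1{nL}\sum_{\ell=1}^L\mathbb E\|X_\ell^n-\hat X_\ell^n\|^2\leq D+\epsilon .
\end{equation}
\end{definition}

\subsection{Preliminaries}

The matrix $\Sigma_*$ acts as $\lambda_*:=(1+(L-1)\rho_*)\sigma_*^2$ on the span of the all-one vector and as $\gamma_*:=(1-\rho_*)\sigma_*^2$ on its orthogonal complement. We label these two subspaces $+$ and $-$ so that $\Sigma_Y$ has its larger eigenvalue on the first, whose dimension we call $m$:
\begin{equation}\label{eq:sort}
(x_+,y_+,x_-,y_-,m):=
\begin{cases}
(\lambda_X,\lambda_Y,\gamma_X,\gamma_Y,1),&\lambda_Y\geq\gamma_Y,\\
(\gamma_X,\gamma_Y,\lambda_X,\lambda_Y,L-1),&\gamma_Y\geq\lambda_Y.
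\end{cases}
\end{equation}
If $\lambda_Y=\gamma_Y$, either row may be used. Put
\begin{equation}
r:=\frac{y_-}{y_+}\in(0,1],\qquad A:=\frac{mx_+^2}{y_+},\qquad B:=\frac{(L-m)x_-^2}{y_-}.
\end{equation}
Since $\sigma_X^2>0$, we have $A+B>0$. The distortion of the estimate $\mathbb E[\mathbf X|\mathbf Y]$ is $d_{\min}:=\sigma_X^2-(A+B)/L$. The nontrivial distortions are $D\in(d_{\min},\sigma_X^2)$, and for these we write
\begin{equation}
C:=L(D-d_{\min})\in(0,A+B).
\end{equation}

\section{Main Results}\label{sec:main}

We begin with the two bounds of \cite{WXZC}. The Berger-Tung rate is
\begin{equation}\label{eq:upper}
\Ru(D):=\frac12\log\Big(1+\frac{\lambda_Y}{\lambda_Q}\Big)+\frac{L-1}2\log\Big(1+\frac{\gamma_Y}{\lambda_Q}\Big),
\end{equation}
where $\lambda_Q$ is the unique positive solution of
\begin{equation}\label{eq:lq}
\frac{\lambda_X^2}{\lambda_Y+\lambda_Q}+\frac{(L-1)\gamma_X^2}{\gamma_Y+\lambda_Q}=L(\sigma_X^2-D).
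\end{equation}

\begin{theorem}[Upper bound, {\cite[Thm 2]{WXZC}}]\label{thm:upper}
If $d_{\min}<D<\sigma_X^2$, then $\mathcal R(D)\leq\Ru(D)$.
\end{theorem}

With $\lambda_W:=\min(\lambda_Y,\gamma_Y)$, let $\Rl(D)$ be the minimum of
\begin{equation}\label{eq:omega}
\Omega:=\frac12\log\frac{\lambda_Y^2}{(\lambda_Y-\lambda_W)\alpha+\lambda_Y\lambda_W}
+\frac{L-1}2\log\frac{\gamma_Y^2}{(\gamma_Y-\lambda_W)\beta+\gamma_Y\lambda_W}
+\frac L2\log\frac{\lambda_W}{\delta}
\end{equation}
over all $(\alpha,\beta,\delta)$ such that
\begin{equation}\label{eq:cons}
\begin{gathered}
0<\alpha\leq\lambda_Y,\qquad 0<\beta\leq\gamma_Y,\qquad \delta>0,\\
\delta\leq(\alpha^{-1}+\lambda_W^{-1}-\lambda_Y^{-1})^{-1},\qquad
\delta\leq(\beta^{-1}+\lambda_W^{-1}-\gamma_Y^{-1})^{-1},\\
\lambda_X^2\lambda_Y^{-2}\alpha+(L-1)\gamma_X^2\gamma_Y^{-2}\beta+Ld_{\min}\leq LD.
\end{gathered}
\end{equation}

\begin{theorem}[Lower bound, {\cite{WXZC}}, as stated in {\cite[Thm 2]{Zhou}}]\label{thm:lower}
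If $d_{\min}<D<\sigma_X^2$, then $\mathcal R(D)\geq\Rl(D)$.
\end{theorem}

These two theorems give $\Ru$ and $\Rl$ their operational meaning. Neither is used in evaluating $\Rl$. For completeness, Appendix~\ref{app:converse} proves Theorem~\ref{thm:lower}.

To state the value of the program, let
\begin{equation}\label{eq:kappa}
\kappa:=\frac{LAr}{mB}=\frac{L}{L-m}\Big(\frac{x_+y_-}{x_-y_+}\Big)^2,
\end{equation}
with $\kappa:=\infty$ if $B=0$. If $\kappa<\frac14$, the equation $s(1-s)=\kappa$ has the roots
\begin{equation}
\mu_1:=\tfrac12-\tfrac12\sqrt{1-4\kappa},\qquad \mu_2:=\tfrac12+\tfrac12\sqrt{1-4\kappa}.
\end{equation}
For $r<1$, set $a:=A/(1-r)$ and
\begin{gather}
\mathsf D(s):=d_{\min}+\frac{1-s}{L(1-r)}\Big(\frac{Ar}s+B\Big),\qquad 0<s\leq1,\label{eq:Ds}\\
\Dth1:=\mathsf D(\mu_2),\qquad \Dth2:=\mathsf D(\mu_1),\qquad \Dc:=d_{\min}+\frac AL+\frac am .
\end{gather}
Finally, let
\begin{align}
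\Rl_1^c(D)&:=\frac{L+m}2\log\frac{L+m}{C+ar}+\frac m2\log\frac am+\frac L2\log\frac BL,\label{eq:R1}\\
\Rl_2^c(D)&:=\frac L2\log\frac{B}{C-A},\label{eq:R2}
\end{align}
and let $\Rl^c(D)$ equal $\Rl_1^c(D)$ for $D\leq\Dc$ and $\Rl_2^c(D)$ for $D>\Dc$. Each expression is used only where it is well defined.

\begin{theorem}[Explicit lower bound, {\cite[Thm 3]{Zhou}}]\label{thm:main}
Let $d_{\min}<D<\sigma_X^2$.
\begin{enumerate}
\item If $\kappa\geq\frac14$, or if $\kappa<\frac14$ and $\mu_2\leq r$, then $\Rl(D)=\Ru(D)$.
\item If $\kappa<\frac14$ and $\mu_1\leq r<\mu_2<1$, then
\[
\Rl(D)=\begin{cases}\Ru(D),&D\leq\Dth1,\\ \Rl^c(D),&D>\Dth1.\end{cases}
\]
\item If $\kappa<\frac14$, $r<\mu_1$ and $\mu_2<1$, then
\[
\Rl(D)=\begin{cases}\Rl^c(D),&\Dth1<D<\Dth2,\\ \Ru(D),&\text{otherwise}.\end{cases}
\]
\item If $\kappa=0$, that is, $x_+=0$, then $\Rl(D)=\Rl_2^c(D)$.
\end{enumerate}
Moreover, $\Rl(D)<\Ru(D)$ in the $\Rl^c$ branches of 2) and 3), and in 4) when $r<1$.
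\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

\begin{remark}\label{rem:same}
The two rows of \eqref{eq:sort} turn these four cases into the eight cases of \cite[Thm 3]{Zhou}. The second row gives the quantities that are written there with a hat, and the roots called $\nu_1,\nu_2$. Appendix~\ref{app:dictionary} lists the expanded formulas. In case 4) with $r<1$ we have $\Dc=d_{\min}$, so $\Rl_2^c=\Rl^c$ on the whole range, which is how \cite{Zhou} states that case. Equation (41) of \cite{Zhou} lacks a hat: the unhatted expression is undefined when $\gamma_X=0$, and the proof there ends with the hatted one. The assertion of strict inequality is not part of the statement in \cite{Zhou}.
\end{remark}

\underline{\textit{Example 1}:} Take $L=10$ and $(\lambda_X,\gamma_X,\lambda_Y,\gamma_Y)=(0.5,1,6,3)$, the second parameter set in \cite[Example 1]{Zhou}. Then $r=\frac12$, $A=\frac1{24}$, $B=3$ and $\kappa=\frac5{72}$. Thus $\mu_1\approx0.075$ and $\mu_2\approx0.925$, and case 2) applies. We get $d_{\min}\approx0.646$, $\Dth1\approx0.691$ and $\Dc\approx0.733$, as reported there.

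We turn to the gap $\Delta_R(D):=\Ru(D)-\Rl(D)$. It is conveniently expressed through the parameter
\begin{equation}\label{eq:mu}
\mu:=\frac{y_-(y_++\lambda_Q)}{y_+(y_-+\lambda_Q)} .
\end{equation}

\begin{corollary}[Gap for finite $L$]\label{cor:gap}
Let $d_{\min}<D<\sigma_X^2$. Then $0\leq\Delta_R(D)\leq\frac m2\log\frac1r$. If also $A,B>0$, $r<1$ and $D\leq\Dc$, then
\begin{equation}\label{eq:gap}
\Delta_R(D)=\frac m2\log\theta+\frac{L+m}2\log\frac{L+m/\theta}{L+m},\qquad
\theta:=\max\Big\{1,\frac{\mu(1-\mu)}\kappa\Big\}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:gap}.
\end{IEEEproof}

Now fix $\sigma_X^2$, $\sigma_Z^2$ and $\rho_X,\rho_Z\in[0,1]$, and let $L$ grow. Let $d_{\min}^\infty:=\lim_{L\to\infty}d_{\min}$. When $\rho_Y>0$, put
\[
\xi:=\frac{\rho_X(1-\rho_Y)}{(1-\rho_X)\rho_Y}\in[0,\infty].
\]

\begin{corollary}[Asymptotic gap, {\cite[Cor 1]{Zhou}}]\label{cor:asym}
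Let $\rho_X,\rho_Z\in[0,1]$, fix $D\in(d_{\min}^\infty,\sigma_X^2)$, and take $L$ large enough that $D>d_{\min}$.
\begin{enumerate}
\item If $\rho_Y=0$, or if $\rho_Y>0$ and $\xi\geq\frac12$, then $\Delta_R(D)=0$.
\item If $\rho_Y>0$ and $0<\xi<\frac12$, then, with $z:=\gamma_Y\gamma_X^{-2}(D-d_{\min}^\infty)$,
\[
\lim_{L\to\infty}\Delta_R(D)=\frac12\Big(\log\theta_\infty+\frac1{\theta_\infty}-1\Big),\qquad
\theta_\infty:=\max\Big\{1,\frac{z(1-z)}{\xi^2}\Big\}.
\]
\item If $\rho_Y>0$ and $\xi=0$, then $\Delta_R(D)=O(\log L)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:asym}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\textbf{Step 1 (Rescaling):} Of the two ratios $\alpha/\lambda_Y$ and $\beta/\gamma_Y$, let $u$ be the one belonging to the subspace $+$ and $w$ the other. Put
\[
v:=\delta/y_-,\qquad t:=r+(1-r)u .
\]
Because $\lambda_W=y_-$, the term of \eqref{eq:omega} belonging to $w$ vanishes, and $\Omega=-\frac12\log(t^mv^L)$. The constraints \eqref{eq:cons} become $0<u\leq1$, $0<v\leq w\leq1$, $v\leq u/t$ and $Au+Bw\leq C$. We may lower $w$ to $v$, and $v\leq 1$ already follows from $v\leq u/t$ because $u\leq t$. Hence
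\begin{equation}\label{eq:plane}
e^{-2\Rl(D)}=\max\big\{t^mv^L:\ 0<u\leq1,\ \ 0<v\leq u/t,\ \ Au+Bv\leq C\big\}.
\end{equation}
Consider the Berger-Tung point
\[
\bar u:=\frac{\lambda_Q}{y_++\lambda_Q},\qquad \bar v:=\frac{\lambda_Q}{y_-+\lambda_Q},\qquad\text{at which $t$ equals}\quad \bar t:=\frac{y_-+\lambda_Q}{y_++\lambda_Q}.
\]
From these expressions, \eqref{eq:lq} and \eqref{eq:upper}, respectively,
\begin{equation}\label{eq:corner}
\bar v=\bar u/\bar t,\qquad A\bar u+B\bar v=C,\qquad \bar t^{\,m}\bar v^L=\bar u^m\bar v^{L-m}=e^{-2\Ru(D)}.
\end{equation}

\textbf{Step 2 (Reduction to a segment):} Both $t$ and $u/t=(r/u+1-r)^{-1}$ are nondecreasing in $u$. A feasible point with $u\leq\bar u$ therefore has $t\leq\bar t$ and $v\leq\bar v$, and is no better than $(\bar u,\bar v)$. If $B=0$, every feasible point has $u\leq C/A=\bar u$, so $\Rl(D)=\Ru(D)$, as 1) asserts.

Let $B>0$. For $u\geq\bar u$ we have $(C-Au)/B\leq\bar v\leq u/t$, so the best choice of $v$ is $(C-Au)/B$. Thus
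\begin{equation}\label{eq:line}
e^{-2\Rl(D)}=\max\{F(u):\ \bar u\leq u\leq1,\ Au<C\},\qquad F(u):=t^m\Big(\frac{C-Au}B\Big)^L .
\end{equation}
If $r=1$, then $F$ is nonincreasing and $\bar u$ is optimal, again as 1) asserts. If $A=0$, then $F$ is nondecreasing, and strictly increasing when $r<1$. The maximum is then $F(1)=(C/B)^L$, which proves 4). From now on $A,B>0$ and $r<1$.

\textbf{Step 3 (The maximizer):} Along the line $v=(C-Au)/B$ we have $F'/F=m(1-r)/t-LA/(Bv)$. So $F'$ has the sign of
\begin{equation}\label{eq:g}
g(u):=\frac{Bv}L-\frac{at}m ,
\end{equation}
a strictly decreasing affine function of $u$. Let $u_0\in\mathbb R$ be its zero. Since $at=ar+Au$, the sum $at+Bv$ equals $C+ar$ all along the line. Consequently
\begin{equation}\label{eq:level}
\frac{at}m=\frac{Bv}L=\frac{C+ar}{L+m}>0\qquad\text{at }u=u_0,
\end{equation}
and in particular $Au_0<C$. The unique maximizer in \eqref{eq:line} is therefore the point of $[\bar u,1]$ nearest to $u_0$. According as this point is $\bar u$, $u_0$ or $1$, the value of $-\frac12\log F$ is $\Ru(D)$ by \eqref{eq:corner}, $\Rl_1^c(D)$ by \eqref{eq:level}, or $\Rl_2^c(D)$. Moreover,
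\[
g(1)=\frac{C-A}L-\frac am=D-\Dc,
\]
so $u_0\leq1$ exactly when $D\leq\Dc$. We have shown that
\begin{equation}\label{eq:dichotomy}
\Rl(D)=\Ru(D)\ \text{ if }g(\bar u)\leq0,\qquad\quad \Rl(D)=\Rl^c(D)<\Ru(D)\ \text{ if }g(\bar u)>0.
\end{equation}

\textbf{Step 4 (The sign of $g(\bar u)$):} By \eqref{eq:mu}, $\mu=r/\bar t\in(r,1)$. Also $(1-r)\bar v=(\bar t-r)/\bar t=1-\mu$. Substituting $\bar t=r/\mu$ and $\bar v=(1-\mu)/(1-r)$ into \eqref{eq:g} and into $C=\bar v(A\bar t+B)$ gives
\begin{equation}\label{eq:sign}
g(\bar u)=\frac{a\bar t}m\Big(\frac{\mu(1-\mu)}\kappa-1\Big),\qquad D=\mathsf D(\mu).
\end{equation}
Hence $g(\bar u)>0$ if and only if $\kappa<\frac14$ and $\mu_1<\mu<\mu_2$. Recall that $\mu>r$, and note from \eqref{eq:Ds} that $\mathsf D$ is strictly decreasing on $(0,1]$. In case 1) the condition never holds. In case 2) it reduces to $\mu<\mu_2$, that is, $D>\Dth1$. In case 3) it reads $\Dth1<D<\Dth2$. Together with \eqref{eq:dichotomy}, this proves the theorem.\hfill$\blacksquare$

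\section{Proof of Corollary~\ref{cor:gap}}\label{sec:gap}

The gap is nonnegative because $(\bar u,\bar v)$ is feasible, and it is zero if $B=0$. If $B>0$, every $u$ allowed in \eqref{eq:line} satisfies $F(u)\leq\bar v^L\leq r^{-m}F(\bar u)$, which gives the upper estimate.

Under the further assumptions, if $\theta=1$, both sides of \eqref{eq:gap} vanish by \eqref{eq:dichotomy} and \eqref{eq:sign}. If $\theta>1$, then $\Rl(D)=\Rl_1^c(D)$. Put $p:=a\bar t/m$ and $q:=B\bar v/L$, so that $C+ar=mp+Lq$. By \eqref{eq:R1} and \eqref{eq:corner},
\[
\Delta_R(D)=\frac{L+m}2\log\frac{mp+Lq}{L+m}-\frac m2\log p-\frac L2\log q .
\]
Since $g(\bar u)=q-p$, equation \eqref{eq:sign} says that $p=q/\theta$, and \eqref{eq:gap} follows.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:asym}}\label{sec:asym}

Here $\lambda_Y\geq\gamma_Y$, so we take $m=1$. If $\rho_Y=0$ then $r=1$, and if $\xi=\infty$ then $B=0$. In both situations the gap is zero. Otherwise, the identity $\lambda_*/\gamma_*=1+L\rho_*/(1-\rho_*)$ for $*\in\{X,Y\}$ shows that $1/r$ grows linearly in $L$ and that
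\[
\kappa=\frac L{L-1}\big(r+(1-r)\xi\big)^2 .
\]
If $\xi\geq\frac12$, then $\kappa>\frac14$, which completes 1). The estimate $\Delta_R(D)\leq\frac12\log\frac1r$ gives 3).

In case 2), $\kappa\to\xi^2$, $A/L\to\rho_X^2\sigma_X^4/(\rho_Y\sigma_Y^2)>0$ and $B/L\to\gamma_X^2/\gamma_Y>0$. Thus $\Dc\geq a\to\infty$, and \eqref{eq:gap} applies for large $L$. For each fixed $s\in(0,1]$,
\[
\mathsf D(s)\to d_{\min}^\infty+(1-s)\gamma_X^2/\gamma_Y .
\]
Since $\mathsf D$ is decreasing and $\mathsf D(\mu)=D$, it follows that $\mu\to\max\{1-z,0\}$, and so $\theta\to\theta_\infty$. The second term of \eqref{eq:gap} is $\frac{L+1}2\log\big(1+\frac{1/\theta-1}{L+1}\big)$, which tends to $\frac12(1/\theta_\infty-1)$.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

The explicit lower bound of \cite{Zhou} is obtained by projecting the zero of an affine function onto an interval. Its three formulas correspond to the left endpoint, the interior, and the right endpoint, and the left endpoint is the Berger-Tung point. The argument evaluates the known bound and does not improve it, so it leaves $\mathcal R(D)$ undetermined where the two bounds differ.

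\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:converse}

This is the argument of \cite{WXZC}, which builds on \cite{WTV,WCW}, written directly in the variables of \eqref{eq:plane}. Let $R>\mathcal R(D)$, fix a code satisfying \eqref{eq:code}, and let $M:=(M_1,\ldots,M_L)$. Bold letters now denote blocks of $n$ vectors, and covariances and powers are per sample. We write $\mmse$ for the minimum total squared error divided by $n$.

Let $P$ be the orthogonal projection onto the subspace $+$. All its diagonal entries equal $m/L$. Put $\mathbf S:=P\mathbf Y$ and $\mathbf T:=\mathbf Y-\mathbf S$. On an enlarged probability space, write $\mathbf Y=\mathbf U+\mathbf W$, where $\mathbf U$ and $\mathbf W$ are independent i.i.d.\ Gaussian sequences with covariances $(y_+-y_-)P$ and $y_-I_L$. Define
\[
u:=\frac{\mmse(\mathbf S|M)}{my_+}\in[0,1],\qquad v:=\frac{\mmse(\mathbf Y|\mathbf U,M)}{Ly_-}\in[0,1],\qquad t:=r+(1-r)u .
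\]
Given $\mathbf U$, the pairs $(Y_\ell^n,M_\ell)$ are independent. So the $Y_\ell^n$ are independent given $(\mathbf U,M)$, and the error covariance of each sample of $\mathbf Y$ given $(\mathbf U,M)$ is diagonal. Since $P$ has constant diagonal,
\begin{equation}\label{eq:split}
\mmse(\mathbf S|\mathbf U,M)=my_-v,\qquad \mmse(\mathbf T|\mathbf U,M)=(L-m)y_-v .
\end{equation}

\textbf{The line:} The residual $\mathbf X-\frac{x_+}{y_+}\mathbf S-\frac{x_-}{y_-}\mathbf T$ is independent of $\mathbf Y$ and has power $Ld_{\min}$. As $\mathbf S$ and $\mathbf T$ lie in orthogonal subspaces, \eqref{eq:split} gives
\[
L(D+\epsilon)\geq Ld_{\min}+Au+\frac{x_-^2}{y_-^2}\mmse(\mathbf T|M)\geq Ld_{\min}+Au+Bv .
\]

\textbf{The curve:} We have $\mathbf U=(1-r)\mathbf S+\mathbf N$, where $\mathbf N$ is independent of $\mathbf Y$ with covariance $r(1-r)y_+P$. Let $\hat{\mathbf S}:=\mathbb E[\mathbf S|M]$. The estimate $\hat{\mathbf S}+\frac ut(\mathbf U-(1-r)\hat{\mathbf S})$ of $\mathbf S$ has error $\frac rt(\mathbf S-\hat{\mathbf S})-\frac ut\mathbf N$, whose power is
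\[
my_+\frac{r^2u+r(1-r)u^2}{t^2}=my_-\frac ut .
\]
By \eqref{eq:split}, $v\leq u/t$.

\textbf{The rate:} The same decomposition gives $\mmse(\mathbf U|M)=m(y_+-y_-)t$, and by definition $\mmse(\mathbf W|\mathbf U,M)=Ly_-v$. We use Shannon's bound: if an observation reduces the mean squared error of an $N$-dimensional white Gaussian vector to a fraction $\tau$ of its power, their mutual information is at least $\frac N2\log\frac1\tau$. Since $\mathbf U$ and $\mathbf W$ are independent,
\[
n(R+\epsilon)\geq H(M)=I(\mathbf U;M)+I(\mathbf W;\mathbf U,M)\geq\frac{nm}2\log\frac1t+\frac{nL}2\log\frac1v .
\]
This also holds for $r=1$, where $\mathbf U=0$ and $t=1$.

Let $\epsilon\to0$ and take a limit point of $(u,v)$ in $[0,1]^2$. It satisfies $Au+Bv\leq C$, $v\leq u/t$ and $t^mv^L\geq e^{-2R}$. In particular $u,v>0$, so the point is feasible in \eqref{eq:plane}, and $R\geq\Rl(D)$.\hfill$\blacksquare$

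\section{The Formulas in Terms of Eigenvalues}\label{app:dictionary}

This appendix serves only to compare Theorem~\ref{thm:main} with its statement in \cite{Zhou}. Write $k:=L-m$. Then $a=mx_+^2/(y_+-y_-)$ and $C-A=LD-mx_+-k(x_--x_-^2/y_-)$. Substitution gives
\begin{align*}
\Rl_1^c(D)&=\frac{L+m}2\log\frac{(L+m)x_-^2/y_-}{LD-mx_+-k(x_--x_-^2/y_-)+mx_+^2y_+^{-2}\big(y_++(y_-^{-1}-y_+^{-1})^{-1}\big)}\\
&\quad+\frac m2\log\frac{x_+^2/x_-^2}{y_+/y_--1}+\frac L2\log\frac kL,\\
\Rl_2^c(D)&=\frac L2\log\frac{kx_-^2/y_-}{LD-mx_+-k(x_--x_-^2/y_-)},\\
\Dc&=\frac{x_+^2}{y_+-y_-}+\frac{mx_++k(x_--x_-^2/y_-)}L,\\
L\,\mathsf D(s)&=mx_++kx_-+\frac{kx_-^2-mx_+^2}{y_+-y_-}-s\,\frac{kx_-^2/y_-}{1-y_-/y_+}+\frac1s\,\frac{mx_+^2/y_+}{y_+/y_--1}.
\end{align*}
With the first row of \eqref{eq:sort}, these are (20), (22), (24) and, at $s=\mu_2,\mu_1$, (30)--(31) of \cite{Zhou}. The condition $\kappa\geq\frac14$ becomes $\lambda_X^2\gamma_Y^2\geq\frac{L-1}{4L}\gamma_X^2\lambda_Y^2$. With the second row they are (21), (23), (25) and (32)--(33), and the condition becomes $\gamma_X^2\lambda_Y^2\geq\frac1{4L}\lambda_X^2\gamma_Y^2$.

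\end{document}
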